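# From few deadlines to all deadlines in disaster road clearance: exact speed thresholds and the number of roads to be cleared

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the model of Briskorn, Kimms and Olschok, in which one blocked road is cleared per period, travel times are ignored, and limited supplies must reach the demand locations by strict deadlines. Suppose that any $k$ of the deadlines can be met together. How much faster must roads be cleared to meet all of them? We prove that the worst-case speed is exactly the root $\rho_k>2$ of $\rho^{k-2}(\rho-2)^2=1$. These roots are $4,\ 3,\ (3+\sqrt5)/2,\ 1+\sqrt2,\dots$ and tend to $2$. Thus, if one work team can meet any two deadlines, three teams can meet all of them, whereas no fixed $k$ gives this guarantee for two teams. For each speed of at least $\rho_k$, we also determine the exact worst-case factor by which the number of cleared roads exceeds the number needed for $k$ deadlines. The lower bounds hold on trees. On paths the threshold is $2$ for every $k$.

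**Keywords** Disaster road clearance · Strict deadlines · Helly-type theorem · Speed augmentation · Worst-case analysis

## 1 Introduction

After a disaster, relief goods can be delivered only once enough roads have been reopened. Briskorn et al. (2020) describe this situation by the Basic Simultaneous Road Clearance and Distribution Problem (BSRCDP). One road segment is cleared per period. At each deadline, every connected part of the network must hold enough supply for its demands that have fallen due. The number of cleared segments is minimized.

Strict deadlines may leave no feasible plan, and many of the instances generated by Briskorn et al. (2020) are infeasible. Sometimes a single deadline is to blame. In other cases deadlines conflict, because the roads which help early are useless later. A planner would like to receive either a few deadlines that cannot be met together or a plan that needs only a little more clearance capacity.

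This leads to the question studied here. *If no $k$ deadlines are in conflict, what clearance speed suffices for all deadlines, and how many roads have to be cleared?* We answer both parts exactly for every $k$. The case $k=1$ corresponds to the known online bidding problem and gives speed $4$. To our knowledge, the question has not been considered for $k\ge2$.

The answer changes abruptly at speed $2$. For each fixed speed above $2$, failure at that speed can be traced to a bounded number of deadlines which conflict at the original speed. For each fixed speed in $(1,2]$, the required number grows logarithmically with the planning horizon. This barrier comes from insisting on every deadline: at a fixed speed in $(1,2)$, only a share of order $1/k$ of the deadlines has to be missed.

Section 2 discusses earlier work, and Sect. 3 states the problem and the main result. The upper bound is proved in Sect. 4 and the matching lower bounds in Sect. 5. Section 6 treats speeds of at most two, and Sect. 7 concludes.

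## 2 Literature overview

Joint planning of restoration and distribution is studied by, e.g., Yan and Shih (2009) and Nurre et al. (2012). Averbakh and Pereira (2015) consider network construction from one depot with due dates. Briskorn et al. (2020) combine limited supplies with strict deadlines, prove strong NP-completeness and develop a branch and bound algorithm. With a single deadline, BSRCDP is the generalized point-to-point connection problem with unit costs (see Hajiaghayi et al. 2016), for which Zhao and Xiao (2026) give an $(8+\varepsilon)$-approximation. These papers concern the computation of solutions. Our question concerns their existence, in the manner of Helly-type theorems (see Amenta et al. 2017).

The closest results come from online bidding. Concatenating separately optimized solutions of doubling sizes loses a factor of $4$, and this is best possible for deterministic bidding (Chrobak et al. 2008). Charikar et al. (2004) use doubling for Steiner trees with service levels, and Lin et al. (2010) use it in a general framework for incremental problems. Angelopoulos et al. (2020, Theorem 5) show that the best ratio which a $\rho$-competitive bidding strategy can guarantee at one prescribed target is $(\rho-\sqrt{\rho^2-4\rho})/2$. For $k=1$, our main theorem translates these bidding results to BSRCDP, and we claim no novelty for its constants in that case.

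Sitters (2021) concatenates solutions of subproblems with a constant number of deadlines to approximate minimum latency problems. There the objective is a sum, and a random offset makes the cost of changing subproblems small on average. Random offsets also appear in Goemans and Kleinberg (1998), and we borrow them in Sect. 6.3. With strict deadlines, the cost of a change cannot be averaged out. Our contribution is to determine its exact effect, including lower bounds against plans that interleave partial solutions arbitrarily.

## 3 Problem description and main result

### 3.1 The clearance problem

We use the reduced formulation of Briskorn et al. (2020, Sect. 3.2). An instance $I$ consists of a graph $G=(C,E)$ of blocked edges. Each node $c$ has a supply $s_c\ge0$ and finitely many demands, each with a positive amount and a positive integer deadline. The latest deadline is the horizon $T$. For real $t\ge0$, let $D_c(t)$ be the total demand of $c$ with deadline at most $t$.

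A set $F\subseteq E$ *covers* $t$ if every connected component $K$ of $(C,F)$ satisfies

$$\sum_{c\in K}s_c\ \ge\ \sum_{c\in K}D_c(t). \tag{1}$$

Merging components preserves (1). Hence covering is *monotone*: if $F$ covers $t$, then every superset of $F$ covers every $t'\le t$.

For a sequence $\omega$ of distinct edges, let $\omega[x]$ be the set of its first $\min\{\lfloor x\rfloor,|\omega|\}$ edges. The sequence *meets $t$ at speed $\rho$* if $\omega[\rho t]$ covers $t$. It is *$\rho$-feasible* if it meets every deadline at speed $\rho$. BSRCDP asks for a shortest $1$-feasible sequence. An integer speed $m$ describes $m$ work teams, each clearing one edge per period.

### 3.2 Relaxations with few deadlines

For a nonempty set $Q$ of deadlines, the relaxation $I_Q$ asks for a shortest sequence that meets every $t\in Q$ at speed $1$. This is again an instance of BSRCDP. Each demand is postponed to the first element of $Q$ at or after its deadline, and is dropped if there is none.

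We call $I$ *$k$-consistent* if $I_Q$ is feasible whenever $|Q|\le k$. In that case, $B_k$ denotes the largest optimal value of these relaxations. A feasible instance is $k$-consistent for every $k$, and $B_k$ is a lower bound on its optimal value.

### 3.3 The main result

The function

$$\mu_k(\rho)=\rho^{k}\left(1-\frac2\rho\right)^2$$

increases strictly from $0$ to $\infty$ on $[2,\infty)$. Let $\rho_k>2$ be the solution of $\mu_k(\rho)=1$. For $\rho\ge\rho_k$, define

$$\lambda_k(\rho)=\frac\rho2\left(1-\sqrt{\frac{\mu_k(\rho)-1}{\rho^k-1}}\right). \tag{2}$$

**Theorem 1** *Let $k\ge1$ be an integer and let $\rho>0$.*

*(a) If $\rho\ge\rho_k$, every $k$-consistent instance has a $\rho$-feasible sequence of length at most $\lambda_k(\rho)B_k$.*

*(b) If $\rho<\rho_k$, some $k$-consistent instance has no $\rho$-feasible sequence.*

*(c) If $\rho\ge\rho_k$ and $\varepsilon>0$, there is a $k$-consistent instance with $B_k>0$ in which every $\rho$-feasible sequence has length at least $(\lambda_k(\rho)-\varepsilon)B_k$.*

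*The instances in (b) and (c) can be chosen as trees with a single demand node. Alternatively, they can be chosen as trees in which every positive supply and every demand amount equals one.*

Table 1 lists some values. Above the threshold, the length factor can be much smaller. For example, $\lambda_3(3)\approx1.084$.

**Table 1** Threshold speeds and length factors at the threshold (rounded)

| $k$ | 1 | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|---|
| $\rho_k$ | 4 | 3 | 2.618 | 2.414 | 2.206 | 2.056 |
| $\lambda_k(\rho_k)=\rho_k/2$ | 2 | 1.5 | 1.309 | 1.207 | 1.103 | 1.028 |

**Corollary 1** *If any $k$ deadlines can be met by $m$ teams, then all deadlines can be met by $\lceil\rho_km\rceil$ teams. No smaller number suffices in general.*

*Proof* Multiplying all deadlines by $m$ gives a $k$-consistent instance, to which part (a) applies. For an integer $m'<\rho_km$, take an instance from part (b) for speed $m'/m$ and subdivide each edge into $m$ edges. Then $m$ teams can meet any $k$ deadlines. However, $m'$ teams complete at most $\lfloor m't/m\rfloor$ original edges by period $t$, so they cannot meet all deadlines. □

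The proofs use another description of (2). For $\rho>1$, put

$$a=\rho^k,\qquad b=\frac{\rho^k-1}{\rho-1},\qquad\text{so that}\qquad a+b-1=\rho b. \tag{3}$$

We have $\rho^2-4a/b=\rho^2(\mu_k(\rho)-1)/(a-1)$. Thus, for $\rho\ge\rho_k$, the number $\lambda_k(\rho)$ is the smaller root of

$$b\lambda^2-\rho b\lambda+a=0. \tag{4}$$

The left-hand side equals $1$ at $\lambda=1$ and is minimal at $\rho/2>1$. Hence $1<\lambda_k(\rho)\le\rho/2$.

## 4 Concatenation algorithm

### 4.1 Basic idea

We divide the horizon into geometrically growing phases. For each phase we solve one relaxation with $k$ checkpoints, and we execute the solutions in chronological order. Each checkpoint must be covered by the time of the previous one, even though the work of all earlier phases may be useless. This requirement determines the spacing of the checkpoints.

The first lemma allows checkpoints that are not deadlines.

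**Lemma 1** *Let $I$ be $k$-consistent and let $0<t_1<\dots<t_k$ be real numbers. There is a sequence $\pi$ of length at most $t_k$ such that $\pi[t_i]$ covers $t_i$ for every $i$. If $t_k\ge B_k$, it can be chosen so that its edges also cover $T$.*

*Proof* Let $q_i$ be the latest deadline not exceeding $t_i$. If there is none, the empty set covers $t_i$ and we omit $q_i$. If $t_k\ge B_k$, set $q_k=T$ instead. In each case, a set covering $q_i$ also covers $t_i$.

Take an optimal sequence for the relaxation given by the $q_i$ and keep at most its first $\lfloor t_k\rfloor$ edges. If $t_k\ge B_k$, no edge is removed. The resulting sequence has the stated properties. □

### 4.2 General structure

**Lemma 2** *Let $I$ be $k$-consistent, and let $\rho>1$, $r>1$ and $Y>0$. With $a,b$ as in (3), put*

$$z=\frac r{r-1},\qquad g=\frac{r+bz}{a},\qquad y_j=Yr^{-j}\quad(j\ge0),$$

*and assume $g<r$. There is a sequence of length at most $zY$ which meets, at speed $\rho$, every $t$ in the intervals $(gy_{j+1},y_j]$, $j\ge0$. If $Y\ge B_k$, it can be chosen so that its edges also cover $T$.*

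*Proof* Let $\xi_0=g$ and $\xi_i=\rho\xi_{i-1}-z$ for $i=1,\dots,k$. Then $\xi_k=ag-bz=r>\xi_0$. All successive differences have the same sign, so $\xi_0<\dots<\xi_k$.

For each $j\ge0$, let $\pi_j$ be the sequence given by Lemma 1 for the checkpoints $\xi_1y_{j+1},\dots,\xi_ky_{j+1}$. Its length is at most $y_j$, so only finitely many $\pi_j$ are nonempty. Let $\omega$ be the concatenation $\dots,\pi_2,\pi_1,\pi_0$, keeping only the first occurrence of each edge. Then $|\omega|\le\sum_{j\ge0}y_j=zY$.

Let $t\in(gy_{j+1},y_j]$ and choose $i$ with $\xi_{i-1}y_{j+1}<t\le\xi_iy_{j+1}$. The set $\pi_j[\xi_iy_{j+1}]$ covers $t$. Its edges occur in $\omega$ at positions not exceeding

$$\sum_{l>j}y_l+\xi_iy_{j+1}=(z+\xi_i)y_{j+1}=\rho\,\xi_{i-1}y_{j+1}<\rho t.$$

Hence $\omega[\rho t]$ covers $t$. The last claim follows from Lemma 1 applied to $\pi_0$. □

*Proof of Theorem 1(a)* If $B_k=0$, the empty sequence suffices. Otherwise let $\lambda=\lambda_k(\rho)$, $r=\lambda/(\lambda-1)$ and $Y=B_k$. Then $z=\lambda$. By (3) and (4),

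$$(\lambda-1)(r+b\lambda-a)=b\lambda^2-\rho b\lambda+a=0,$$

so $g=1$. Lemma 2 yields a sequence of length at most $\lambda B_k$ that meets every $t\in(0,B_k]$ at speed $\rho$. For $t>B_k$ we have $\rho t>\lambda B_k$. The whole sequence has then been cleared, and it covers $T$. □

If only feasibility matters, we may take $Y=T$ and $\rho=\rho_k$ and simply round all checkpoints down to deadlines. Then $r=\rho_k^{k/2}>2^{k/2}$, so at most $1+(2/k)\log_2T$ relaxations are used. They can be solved independently, without knowing whether $I$ is $k$-consistent. Either one of them exhibits at most $k$ conflicting deadlines, or their solutions form a $\rho_k$-feasible sequence. For $k=2$, the checkpoints are

$$\{T/2,\ T\},\quad\{T/6,\ T/3\},\quad\{T/18,\ T/9\},\quad\dots$$

The relaxations remain NP-hard, so we make no claim of polynomial running time.

This section uses (1) only through monotonicity. Theorem 1(a) therefore holds for any requirements at the deadlines that become stronger over time and are preserved when more edges are cleared.

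## 5 Worst-case instances

### 5.1 Construction

The instance $S(k,T)$ has a center $o$ without supply. For every nonempty $Q\subseteq\{1,\dots,T\}$ with $|Q|\le k$, a separate path with $\max Q$ edges starts at $o$. We call these paths *roads* and the distance from $o$ the *depth*. On the road of $Q$, the node at depth $q\in Q$ has supply $M^q$, where the integer $M$ exceeds the total number of supply nodes. There are no other supplies. All demands are at $o$, with $D_o(t)=M^t$ for $t=1,\dots,T$.

The supplies at depths less than $t$ total less than $M^t$. Hence an edge set covers deadline $t$ if and only if it connects $o$ to a supply node of depth at least $t$. Clearing the road of $Q$ outward solves the relaxation for $Q$. Thus $S(k,T)$ is $k$-consistent and $B_k=T$.

Consider a $\rho$-feasible sequence $\omega$. As its edges are cleared, the largest depth of a supply node connected to $o$ takes values

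$$0=x_0<x_1<\dots<x_n=T.$$

We call $x_1,\dots,x_n$ the *records*. Each record is set on one road, and each road carries at most $k$ records. A *run* is a maximal group of consecutive records on the same road.

When record $i$ is set, take the latest record on each of the other roads that carry one. Their sum is the *waste* $w_i$. At this moment at least $x_i+w_i$ edges have been cleared. Deadline $x_{i-1}+1$ is not covered before this moment, so

$$x_i+w_i\le\rho(x_{i-1}+1)\qquad(1\le i\le n). \tag{5}$$

In particular, $x_i$ is bounded in terms of $i$ and $\rho$. Therefore $n\to\infty$ as $T\to\infty$, uniformly in $\omega$.

For $i\ge1$, the step from record $i$ to record $i+1$ has one of three types.

- A *continuation* stays on the same road. Then $w_{i+1}=w_i$.
- An *opening* moves to a road without an earlier record. Then $w_{i+1}=w_i+x_i$.
- A *return* moves to another road whose latest record is $x_p$. Then $w_{i+1}=w_i+x_i-x_p\ge\max\{w_i,x_i\}$, because $x_p<x_i$ and $x_p\le w_i$.

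The algorithm of Sect. 4 never resumes an earlier plan. We have to show that returns cannot improve on it.

### 5.2 A potential function

Fix $\sigma>\max\{\rho,2\}$. Choose an integer $i_0>k$ such that $\rho(x+1)\le\sigma x$ for all $x\ge i_0$. Since $x_i\ge i$, inequality (5) gives

$$x_{i+1}+w_{i+1}\le\sigma x_i\qquad(i_0\le i<n). \tag{6}$$

For $i\ge i_0$, the first $i$ records lie on at least two roads, so $w_i\ge1$. Define

$$\Phi_i=\frac{(\sigma-1)x_i}{w_i}-1.$$

**Lemma 3** *For $i_0\le i<n$,*

$$\Phi_{i+1}\ \le\ \sigma\left(\frac{(\sigma-1)x_i}{w_{i+1}}-1\right)\ \le\ \sigma\Phi_i, \tag{7}$$

*and the middle term is positive. If the step is an opening, then*

$$\Phi_{i+1}\le\sigma\left(1-\frac2\sigma\right)^2\Phi_i\qquad\text{and}\qquad\Phi_i>\frac1{\sigma-2}. \tag{8}$$

*Proof* By (6),

$$(\sigma-1)x_{i+1}-w_{i+1}\le\sigma\big((\sigma-1)x_i-w_{i+1}\big).$$

Dividing by $w_{i+1}$ and using $w_{i+1}\ge w_i$ gives (7). As $x_{i+1}>x_i$, inequality (6) also gives $w_{i+1}<(\sigma-1)x_i$, which proves positivity.

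For an opening, write $x=x_i$ and $w=w_i$, so that $w_{i+1}=x+w$. The middle term of (7) is $\sigma((\sigma-2)x-w)/(x+w)$. Expansion shows that

$$(\sigma-2)^2\big((\sigma-1)x-w\big)(x+w)-\sigma^2w\big((\sigma-2)x-w\big)=(\sigma-1)\big((\sigma-2)x-2w\big)^2.$$

The right-hand side is nonnegative. Dividing by $\sigma w(x+w)$ proves the first part of (8). Finally, $x+w<(\sigma-1)x$ gives $x/w>1/(\sigma-2)$ and hence the second part. □

### 5.3 Bounding the speed

*Proof of Theorem 1(b)* Choose $\sigma$ with $\max\{\rho,2\}<\sigma<\rho_k$, so that $\mu_k(\sigma)<1$. Suppose that $S(k,T)$ has a $\rho$-feasible sequence for arbitrarily large $T$. By (5) and $w_{i_0}\ge1$, we have $\Phi_{i_0}\le A$ for a constant $A>0$ independent of $T$ and of the sequence.

At least $n/k$ roads carry records. For large $T$, the last opening is therefore a step from $i$ to $i+1$ with $i>i_0$. Let $m$ be the number of openings among the steps leading from record $i_0$ to record $i$. The first $i$ records lie on at most $i_0+m$ roads, and only one more road is opened later. Hence

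$$i\le k(i_0+m)\qquad\text{and}\qquad n\le k(i_0+m+1).$$

The second inequality shows that $m\to\infty$ as $T\to\infty$. The first one and Lemma 3 give

$$\frac1{\sigma-2}<\Phi_i\le A\,\sigma^{i-i_0}\left(1-\frac2\sigma\right)^{2m}\le A\,\sigma^{ki_0}\mu_k(\sigma)^m.$$

The right-hand side tends to zero, which is a contradiction. □

### 5.4 Bounding the length

*Proof of Theorem 1(c)* By continuity, choose $\sigma>\rho$ such that $\lambda:=\lambda_k(\sigma)>\lambda_k(\rho)-\varepsilon$. In this proof, $a$ and $b$ are defined by (3) with $\sigma$ in place of $\rho$.

Take a $\rho$-feasible sequence $\omega$ for $S(k,T)$, with $T$ large. Let $e_1<\dots<e_N=n$ be the indices of at least $i_0$ at which runs end. Then $N\ge(n-i_0)/k$, so $N\to\infty$ as $T\to\infty$. Put

$$z_j=1+\frac{w_{e_j}}{x_{e_j}}>1,\qquad\text{so that}\qquad\Phi_{e_j}=\frac{\sigma-1}{z_j-1}-1.$$

Let $j<N$. If the step after $e_j$ is an opening, then $w_{e_j+1}=z_jx_{e_j}$, and the next run has at most $k$ records. By (7),

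$$\Phi_{e_{j+1}}\le\sigma^k\left(\frac{\sigma-1}{z_j}-1\right).$$

If it is a return, then $w_{e_j+1}\ge x_{e_j}$, and the next run has at most $k-1$ records. By (7),

$$\Phi_{e_{j+1}}\le\sigma^{k-1}(\sigma-2)=\sigma^k\left(\frac{\sigma-1}{\sigma/2}-1\right).$$

In both cases, every $u$ with $1\le u\le\min\{z_j,\sigma/2\}$ satisfies $\Phi_{e_{j+1}}\le a((\sigma-1)/u-1)$. This rearranges to $1/(z_{j+1}-1)\le a/u-b$, that is,

$$z_{j+1}\ge f(u):=1+\frac{u}{a-bu}. \tag{9}$$

Since $a/b>\sigma-1>\sigma/2\ge\lambda$, the function $f$ is continuous and increasing on $[1,\lambda]$. Moreover,

$$f(u)-u=\frac{bu^2-\sigma bu+a}{a-bu}$$

is positive on $[1,\lambda)$ and zero at $\lambda$, by (4). The iterates $u_1=1$, $u_{j+1}=f(u_j)$ therefore increase to $\lambda$. Induction with (9) gives $z_j\ge u_j$. Consequently,

$$|\omega|\ge x_n+w_n=z_NT\ge u_NB_k,$$

and $u_N>\lambda_k(\rho)-\varepsilon$ for large $T$. □

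### 5.5 Unit supplies and demands

It remains to prove the last sentence of Theorem 1. In $S(k,T)$, move each unit of supply and each unit of demand to its own new leaf, attached to its original node. Let $P$ be the number of new edges. Subdivide each original edge into $L$ edges and replace each deadline $t$ by $Lt+P$. Choose $L$ so large that

$$\lfloor\rho t+\rho P/L\rfloor=\lfloor\rho t\rfloor\qquad(t=1,\dots,T).$$

Clearing the $P$ new edges first and then one road shows that the new instance is $k$-consistent, with $0<B_k\le LT+P$.

Given a $\rho$-feasible sequence $\omega'$ for it, list the original edges in the order in which their subdivisions are completed. By period $Lt+P$, at most $\lfloor\rho t\rfloor$ are complete. These edges cover $t$ in $S(k,T)$, as one sees by adding all $P$ new edges to the cleared set and using monotonicity. We obtain a $\rho$-feasible sequence for $S(k,T)$ of length at most $|\omega'|/L$. This transfers part (b). It also transfers part (c), because $LT/(LT+P)\to1$ as $L\to\infty$. The proof of Theorem 1 is complete. □

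## 6 Speeds of at most two

### 6.1 The number of deadlines to be examined

For $\rho\ge1$, let $h(\rho,T)$ be the smallest $k\ge1$ such that every $k$-consistent instance with horizon at most $T$ has a $\rho$-feasible sequence.

**Theorem 2** *For fixed $\rho$, the following hold.*

*(a) If $\rho>2$, then $h(\rho,T)=\lceil2-2\log_\rho(\rho-2)\rceil$ for all sufficiently large $T$.*

*(b) $h(2,T)=\lceil\log_2(T+4)\rceil-2$ for all $T\ge1$.*

*(c) If $1<\rho<2$, then $h(\rho,T)=\log_\rho T+O(1)$.*

*(d) $h(1,T)=T$.*

*Proof* Part (a) follows from Theorem 1 by solving $\mu_k(\rho)\ge1$ for $k$.

For (b), let $p_i=2^{i+1}-2$, so that $p_0=0$ and $p_i=2(p_{i-1}+1)$. We show that $k$-consistency suffices exactly when $T\le2p_k$.

Concatenate the sequences of Lemma 1 for the checkpoints $p_1,\dots,p_k$ and $p_k+p_1,\dots,p_k+p_k$. An integer $t\in(p_{i-1},p_i]$ is covered after at most $p_i\le2t$ edges. An integer $t\in(p_k+p_{i-1},p_k+p_i]$ is covered after at most $2p_k+p_i\le2t$ edges. This proves sufficiency.

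Conversely, take a $2$-feasible sequence for $S(k,T)$. Consider a run with records $i+1,\dots,i+\ell$, where $i\ge0$. Its waste is constant and equals $x_i+d$ for some integer $d\ge0$. By (5), the gains $v_j=x_{i+j}-x_i$ satisfy

$$v_0=0,\qquad v_j\le2v_{j-1}+2-d.$$

Since $v_1\ge1$, we have $d\le1$. The run gains at most $p_\ell-d$. As $p_\ell+p_{\ell'}\le p_{\ell+\ell'}$, the runs on any one road gain at most $p_k$ in total. If at most two roads carry records, then $T\le2p_k$.

Otherwise consider the run that opens the third road. Its value $d$ is the latest record on one of the first two roads, so this record equals $1$. The other two roads now have records of at least $2$. The first later run outside these two roads would have $d\ge2$, so there is no such run. Hence $T\le1+p_k+(p_k-1)=2p_k$.

For (c), Lemma 1 with checkpoints $\rho,\rho^2,\dots,\rho^k$ gives a $\rho$-feasible sequence whenever $T\le\rho^k$. Conversely, a change of road after record $i$ in $S(k,T)$ requires $2x_i+1\le\rho(x_i+1)$ by (5). Thus $x_i\le(\rho-1)/(2-\rho)$. The last run therefore starts from a bounded depth. It has at most $k$ records, so (5) gives $T=O(\rho^k)$, with a constant depending only on $\rho$.

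For (d), the same inequality forbids every change of road, and (5) forces $x_i=i$. Hence $S(k,T)$ is infeasible for $k<T$. On the other hand, a $T$-consistent instance with horizon at most $T$ is feasible by definition. □

### 6.2 Paths

**Theorem 3** *If $G$ is a path, every $1$-consistent instance has a $2$-feasible sequence of length at most $2B_1$. For every $k$ and every $\rho<2$, some $k$-consistent instance on a path has no $\rho$-feasible sequence.*

*Proof* The first part is the classical maximal matching argument for vertex cover. Process the deadlines in increasing order. While the current edge set does not cover deadline $t$, choose a component $K$ violating (1) and append the at most two edges leaving it.

Every set covering some $t'\ge t$ contains one of these edges. Otherwise $K$ would be a union of components of that set and would satisfy (1). The appended groups are therefore nonempty, and they are pairwise disjoint by construction. By $1$-consistency, some set of at most $\min\{t,B_1\}$ edges covers $t$. Hence at most this many groups are appended up to deadline $t$, which proves the first part.

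For the second part, let $m\ge2$ be an integer and $N=m^k$. Two roads start at a center $o$. The left road has $N-1$ edges and supply $M^q$ at each depth $q=1,\dots,N-1$. The right road has $N$ edges and supply $M^q$ at each depth $q=m,\dots,N$. Again, $M$ exceeds the number of supply nodes. All demands are at $o$, with deadlines $\tau_q=q+\lfloor q/m\rfloor$ and $D_o(\tau_q)=M^q$ for $q=1,\dots,N$.

Consider deadlines with indices $q_1<\dots<q_l$, where $l\le k$, and put $q_0=0$. If $q_l<N$, clearing the left road meets them. Otherwise let $i\ge1$ be the largest index with $q_{i-1}\le q_i/m$. Then $q_i\ge N/m^{k-1}=m$. Clear the left road to depth $q_{i-1}$ and then the right road. The deadlines with $j<i$ are met on the left. For $j\ge i$, depth $q_j$ is reached after $q_{i-1}+q_j\le\tau_{q_j}$ edges. The instance is thus $k$-consistent.

A $\rho$-feasible sequence must set a record on the right road. Let $x'$ be the first such record and $x\ge0$ its predecessor. Then $x'\ge\max\{m,x+1\}$, and deadline $\tau_{x+1}$ requires

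$$\left(2-\frac1m\right)(x+1)\le x+x'\le\rho\,\tau_{x+1}\le\rho\left(1+\frac1m\right)(x+1).$$

Hence $\rho\ge(2m-1)/(m+1)$, which fails for large $m$. □

### 6.3 Missing few deadlines

Now give the deadlines nonnegative weights with sum one. For each weighted instance, consider the least total weight of deadlines that a sequence fails to meet at speed $\rho$. Let $\theta_k(\rho)$ be the supremum of this quantity over all weighted $k$-consistent instances.

**Theorem 4** *Let $1<\rho<2$ and $\gamma=\log_\rho\frac1{\rho-1}$. Then $\theta_k(\rho)\ge\gamma/(k+\gamma)$ for every $k$, and $k\,\theta_k(\rho)\to\gamma$ as $k\to\infty$.*

*Proof* In Lemma 2 take $r=\rho^k/k$. As $k\to\infty$, we have $r\to\infty$ and $g\to1/(\rho-1)$, so $1<g<r$ for large $k$. Let $Y=Tr^U$ with $U$ uniform on $[0,1)$. Each deadline $t$ lies in one interval $(y_{j+1},y_j]$, and $\log_r(t/y_{j+1})$ is uniform on $(0,1]$. It is therefore missed with probability at most

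$$\frac{\ln g}{\ln r}=\frac{\gamma+o(1)}k.$$

For some value of $U$, the missed weight is at most this bound.

For the lower bound use $S(k,T)$. Give deadline $t$ the unnormalized weight $\ln(1+1/t)$ if $t\ge t_0$, and weight zero otherwise. Choose the integer $t_0$ so that $\delta=\ln(1+1/t_0)<\gamma\ln\rho$. The total weight is $W=\ln((T+1)/t_0)$.

Take any sequence $\omega$ and let $W_0$ be the weight it misses. Assign each met deadline $t\ge t_0$ to a supply node of depth $q\ge t$ that $\omega[\rho t]$ connects to $o$. Then $q/\rho\le t\le q$, so one node receives weight at most $\ln\rho+\delta$. If $N$ roads receive deadlines, then

$$W-W_0\le Nk(\ln\rho+\delta).$$

At least $N-1$ pairs of successive met deadlines $t<t'$ are assigned to different roads. Such a pair satisfies $t+t'\le\rho t'$. The deadlines strictly between them are missed and have weight $\ln(t'/(t+1))\ge\gamma\ln\rho-\delta$. Hence $W_0\ge(N-1)(\gamma\ln\rho-\delta)$, and

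$$W-W_0\le k(\ln\rho+\delta)\left(1+\frac{W_0}{\gamma\ln\rho-\delta}\right).$$

Divide by $W$, let $T\to\infty$, and then let $t_0\to\infty$. This gives $1-\theta_k(\rho)\le k\,\theta_k(\rho)/\gamma$, as required. □

## 7 Conclusion

We have determined what the feasibility of any $k$ deadlines implies for a whole BSRCDP instance. Speed $\rho_k$ is sufficient and, in the worst case, necessary. Formula (2) gives the exact worst-case trade-off between speed and the number of cleared roads. In particular, whenever three teams cannot meet all deadlines, at most two deadlines already show that one team cannot. If only two teams are known to fail, a logarithmic number of deadlines may be needed.

These are worst-case statements, and the extremal instances have long horizons. We have not examined which speeds typical instances require. The lower bounds also rely on several limited supplies, so the thresholds for a single depot in a general network remain open. Another open question is how they change when teams need time to travel between roads.
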